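# Iterated Logarithms Govern the Sample Size for Optimal Transport with General Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative imputation models are often trained with an optimal transport loss, which on large datasets has to be judged from a random subset of the rows. We study how many of $N$ rows are needed to estimate the unregularized full-data loss within an additive error $\varepsilon$, when the costs are arbitrary numbers in $[0,1]$. For every small fixed $\varepsilon$ and all large $N$, the answer lies between $N/\log^{(h_1)}N$ and $N/\log^{(h_2)}N$. Here $\log^{(h)}$ is the $h$-fold iterated logarithm, $h_1=\Theta(\log(1/\varepsilon))$, and $h_2=\varepsilon^{-O(1)}$. Thus a vanishing fraction of the rows always suffices, but no fixed iterated logarithm can be saved at every accuracy. The main result is the lower bound. It also holds for the earth mover's distance on a known finite metric space. The metric is specially constructed, and the lower bound does not cover the squared Euclidean cost.

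## I. Introduction

Wu et al. [1] train generative imputation models with a masking optimal transport loss and its Sinkhorn regularization. To handle millions of rows, their system SCIS estimates the smallest sample that reproduces full-data training within a user-specified tolerance. Behind such a guarantee lies a more basic question. *How small a fraction of the rows determines the full-data loss of even one model?*

For the discrete metric, the answer is of order $1/\log N$ [4]. This logarithmic saving is familiar from many estimation problems, and one might expect it for every bounded cost. We show that the general answer is different. The sampling rate can tend to zero, but only as the reciprocal of an iterated logarithm, and the number of iterations must grow as the tolerance shrinks.

There are two difficulties. First, known lower bounds hide information in rare points of large multiplicity. This device cannot simply be repeated, because hiding a multiplicity takes as many rows as its largest possible value. Second, an estimator cannot see most pairs of the optimal matching, and it cannot compute the dual potentials even on the rows it has sampled.

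The contributions are as follows.

- We construct bipartite graphs on at most $2X$ vertices, each with two distributions of induced subgraphs of constant vertex density. One usually has a nearly perfect matching and the other usually has almost none. Yet they agree on every set of fewer than $\exp((\log X)^c)$ vertices.
- By stacking these graphs, we prove that for every fixed $h$ and large $N$, accuracy $16^{-h}/8$ requires more than $N/\log^{(h)}N$ rows for some metric cost.
- We complement this with a polynomial-time estimator for all costs in $[0,1]$. It uses $N/\log^{(h)}N$ rows with $h=O(\varepsilon^{-28})$, so the iterated logarithm is the true form of the answer.

Section II gives the background and Section III an overview. Sections IV and V prove the lower and upper bounds. Section VI draws consequences, and Section VII concludes.

## II. Background

### A. Existing Sample Size Bounds

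Existing analyses fall into three groups. The first is parametric. The rule in [1], like BlinkML [2], uses a normal approximation for the fitted parameters. Its transport ingredient [3] deteriorates exponentially as the regularization vanishes.

The second group treats discrete distributions. At small constant accuracy, total variation distance [4] and the number of distinct elements [5] have sample complexity $\Theta(N/\log N)$.

The third group treats general costs. Beretta and Rubinstein [6] estimate the earth mover's distance on $N$ points in subquadratic time from $\tilde O(N)$ samples. They record the lower bound $\Omega(N/\log N)$ inherited from total variation, and we know of no stronger published bound for this problem. Lower bounds for matching size from edge samples [7] or non-adaptive neighbor queries [8] concern other access models.

Our lower bound borrows several ideas. Its starting graph is a variant of the Ruzsa–Szemerédi graphs of Fischer et al. [9]. Bounded indistinguishability and its behavior under block composition are standard [10], [11]. Alternating composition with a step that restores the other parameters follows the pattern of [11], [12], and our density step resembles the tribes function [13]. Tower-type lower bounds are best known from the regularity lemma [14].

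The upper bound uses extrapolation as in [15], [16], and local solutions of covering programs as in [17]. It also uses the fractional matching implicit in the random greedy independent set [18], [19], the container idea [20], and boosting from matchings in induced subgraphs [6], [21].

### B. Problem Definition

For a cost matrix $\mathbf C\in[0,1]^{N\times N}$, let
$$OT(\mathbf C)=\min_{\pi}\frac1N\sum_{i=1}^N c_{i\pi(i)},$$
where $\pi$ ranges over permutations. The masking optimal transport of [1] is the case $c_{ij}=f_c(\mathbf m_i\odot\bar{\mathbf x}_i,\ \mathbf m_j\odot\mathbf x_j)$. Here $\mathbf m_i$ is the mask of row $\mathbf x_i$, the vector $\bar{\mathbf x}_i$ is reconstructed from that row, and $f_c$ is scaled to $[0,1]$.

**Definition 1 (Minimum sample size).** An estimator receives $N$ and the principal submatrix of $\mathbf C$ on a uniformly random set of $n$ rows. We write $n_\star(N,\varepsilon)$ for the least $n$ such that some randomized estimator has expected absolute error at most $\varepsilon$ for every $\mathbf C$.

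**Example 1.** Let $c_{ij}=0$ if $j\equiv i+1 \pmod N$, and $c_{ij}=1$ otherwise. Then $OT(\mathbf C)=0$, while the expected loss on the sample is at least $(N-n)/(N-1)$. Reporting the sample loss therefore requires almost all the rows.

We use König's theorem throughout: in a bipartite graph, the maximum matching size equals the minimum vertex cover size.

| Symbol | Description |
|---|---|
| $\log^{(h)}$, $\exp^{(h)}$ | $h$-fold iterates of the natural logarithm and exponential |
| $G[U]$ | the subgraph induced by $U$ |
| $\operatorname{mat}(G)$ | the maximum size of a matching |
| $S_p$ | a set containing each vertex independently with probability $p$ |

## III. Overview

**Theorem 1.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1/128$, put $h_1=\lfloor\log_{16}(1/(8\varepsilon))\rfloor$ and $h_2=\lceil C\varepsilon^{-28}\rceil$. Then, for all $N\ge N_0(\varepsilon)$,*
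$$\frac{N}{\log^{(h_1)}N}<n_\star(N,\varepsilon)\le\frac{N}{\log^{(h_2)}N}.$$

The two inequalities are Theorems 3 and 4.

For the lower bound, a *gadget* stores one bit in its matching size. Gadgets can be composed, with inner gadgets switching the vertices of an outer one on and off. Composing a gadget with itself squares the number of vertices one must inspect to learn anything about its bit. It also shrinks the matching gap, but a product construction restores that gap. Repeating the two steps gives gadgets that hide their bits extremely well. We then stack $h+1$ of them, at very different sizes. Each additional layer costs a constant factor in accuracy and gains one logarithm.

For the upper bound, we grow a sparse graph that carries a nearly optimal matching. Its dual potentials cannot be computed from the sample, but they have nearly unbiased estimates. Averages of these estimates show where more edges are needed. Each stage costs three logarithms.

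## IV. Sample Size Lower Bound

### A. Matching Gadgets

**Definition 2 (Gadget).** A gadget of *size* $M$ and *density* $\delta$ consists of a bipartite graph $G$, with sides $L,R$ of size $M$, and two distributions $\mu_0,\mu_1$ on sets $U\subseteq L\cup R$ with $|U\cap L|=|U\cap R|=\delta M$. Vertices of $U$ are called *present*. Put
$$f(U)=\operatorname{mat}(G[U])/(\delta M).$$

- The gadget has *order* $k$, a real number, if $U\cap T$ has the same law under $\mu_0$ and $\mu_1$ whenever $|T|<k$.
- It *separates $a$ from $b$ with error $\xi$* if $\mu_0(f>a)\le\xi$ and $\mu_1(f<b)\le\xi$. We call $b-a$ its *gap*.
- It is *$\eta$-standard* if $\delta\in[1/8,1/2]$ and it separates $\eta$ from $1-\eta$ with error $\eta$.
- Its *leakage* $\ell(p)$ is the total variation distance between the two laws of $(S_p,U\cap S_p)$.

Leakage is nondecreasing in $p$, since an observer can discard vertices. We first show that the order can be arbitrarily large while the gap and density stay fixed.

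**Proposition 1.** *For all $k,\xi>0$, there are arbitrarily large gadgets of order $k$, density $1/2$, gap $1/300$, and error $\xi$.*

*Proof.* Let $m\to\infty$. By the Gilbert–Varshamov bound, there is a binary linear code of length $m$ and dimension at most $m/10$ whose dual has distance at least $m/100$. View it as a multiplicative subgroup $\mathcal K\subseteq\{\pm1\}^m$. Since $2^{m/10}e^{-m/8}<1$, Hoeffding's inequality gives $z\in\{\pm1\}^m$ with $\langle z,a\rangle\le m/2$ for all $a\in\mathcal K$.

Draw a key $g$ uniformly from $\mathcal K$ under $\mu_1$, and uniformly from the coset $z\odot\mathcal K$ under $\mu_0$. Every polynomial in $g$ of degree less than $m/100$ has the same mean in the two cases.

*The graph.* Both sides are copies of $\{\pm1\}^{m\times m}$. Join a left vertex $x$ to a right vertex $y$ if $y$ arises by changing exactly one entry in each row of $x$, and the vector $a$ of new values belongs to $\mathcal K$. Let $s_i(x)$ be the sum of row $i$, and put
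$$\phi_g(x)=\frac1m\sum_i g_is_i(x).$$
Along an edge, $\phi_g(y)-\phi_g(x)=2\langle a,g\rangle/m$.

*The present vertices.* Call $x$ regular if $\sum_i|s_i(x)|\le2m^{3/2}$. By Chebyshev's inequality, at most a fraction $1/m$ of the vertices are irregular. A regular vertex satisfies $|\phi_g(x)|\le2\sqrt m$ for every $g$.

Let $\psi$ equal $0$ below $0.6$, equal $1$ above $0.8$, and be linear in between. Put $\kappa=10^{-4}$. Jackson's theorem gives a polynomial $Q$ of degree $O(\sqrt m)$ with $0\le Q\le1$ and $|Q-\psi|\le\kappa$ on $[-2\sqrt m,2\sqrt m]$.

Given $g$, make the regular vertices present independently, with probability $Q(-\phi_g(x))$ on the left and $Q(\phi_g(y))$ on the right. Irregular vertices are absent. Finally, give every vertex an isolated twin on the same side, which is present exactly when the original is absent. The density is $1/2$, and each side has $2^{m^2}$ present vertices.

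Given $g$, the probability of any pattern on $T$ is a polynomial in $g$ of degree $O(|T|\sqrt m)$. Hence the order is $\Omega(\sqrt m)$.

*The matching under $\mu_0$.* Every edge has $\phi_g(y)-\phi_g(x)\le1$, so one of $\psi(-\phi_g(x))$ and $\psi(\phi_g(y))$ vanishes. The present vertices with vanishing $\psi$ therefore cover $G[U]$. Each such vertex is present with probability at most $\kappa$. Thus $f\le3\kappa$ with probability $1-o(1)$.

*The matching under $\mu_1$.* Choose a random edge as follows. Pick one uniform position in each row $i$, and put $-g_i$ there in $x$ and $g_i$ there in $y$. Fill all other positions with common uniform signs.

Then $\phi_g(x)=Z-1$ and $\phi_g(y)=Z+1$, where $Z$ is asymptotically standard normal. With probability at least $0.15$ we have $|Z|\le0.2$. In that case the edge joins $A=\{x:\phi_g(x)\le-0.8\}$ to $B=\{y:\phi_g(y)\ge0.8\}$.

Relative to the uniform measure, $x$ and $y$ have densities $\prod_i(1\mp g_is_i/m)$. Both have second moment $(1+1/m)^m\le e$. If a vertex cover of $G[A\cup B]$ has $\alpha2^{m^2}$ left and $\beta2^{m^2}$ right vertices, Cauchy–Schwarz gives
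$$0.15\le\sqrt{e\alpha}+\sqrt{e\beta}\le\sqrt{2e(\alpha+\beta)}.$$
Hence $\operatorname{mat}(G[A\cup B])\ge2^{m^2}/250$. Each regular vertex of $A\cup B$ is absent with probability at most $\kappa$. So $f\ge1/250-3\kappa$ with probability $1-o(1)$. Finally, $1/250-6\kappa>1/300$. ∎

### B. Composition and Amplification

**Definition 3 (Composition).** Let $\mathcal G$ and $\mathcal H$ be gadgets. To form $\mathcal G\circ\mathcal H$, replace every vertex $v$ of $\mathcal G$ by a copy of the graph of $\mathcal H$. Call the two sides of this copy the *ports* and the *guards* of $v$. For every edge $vv'$ of $\mathcal G$, join all ports of $v$ to all ports of $v'$. Ports lie on the side of $v$, and guards lie on the opposite side.

To sample from $\mu_b$, first draw $U$ from the distribution $\mu_b$ of $\mathcal G$. Then fill the copies independently, using $\mu_0$ of $\mathcal H$ when $v\in U$ and $\mu_1$ of $\mathcal H$ when $v\notin U$.

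Thus the guards of an absent vertex use up its ports, while the ports of a present vertex remain free.

**Proposition 2.** *Let $\mathcal G$ have size $M$, density $\delta$ and order $k$, and let it separate $a$ from $b$ with error $\xi$. Let $\mathcal H$ be $\eta$-standard, with size $M'$, density $\delta'$ and order $k'$. Then $\mathcal G\circ\mathcal H$ has size $2MM'$, density $\delta'$ and order $kk'$. It has gap $\delta(b-a)/2-6\eta$ with error $\xi+e^{-4\eta^2M}$. Moreover,*
$$\ell_{\mathcal G\circ\mathcal H}(p)\le\ell_{\mathcal G}\bigl(\ell_{\mathcal H}(p)\bigr).\tag{1}$$

*Proof.* The size and density are immediate. A set $T$ with $|T|<kk'$ has at least $k'$ vertices in fewer than $k$ copies. In every other copy, the law of the pattern on $T$ does not depend on $U$. So the law of the whole pattern depends on fewer than $k$ coordinates of $U$. This proves the order.

Let $u=\delta'M'$, and let $f_v$ be the value of $f$ in the copy at $v$. Put $t_v=f_v$ for $v\in U$ and $t_v=1-f_v$ otherwise. We claim that the present subgraph of the composition has matching size within $u\sum_vt_v$ of
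$$u\bigl(2M-2\delta M+\operatorname{mat}(G[U])\bigr).$$

For the lower bound, take a maximum matching inside each copy with $v\notin U$. Then match the present ports perfectly along each edge of a maximum matching of $G[U]$.

For the upper bound, fix a minimum vertex cover of $G[U]$. Take the present ports of every $v$ that is in this cover or is absent. Add a minimum vertex cover inside each copy with $v\in U$. These vertices cover all present edges, which proves the claim.

Divide by $2Mu$. The new value of $f$ is within $(2M)^{-1}\sum_vt_v$ of $1-\delta+\delta f(U)/2$. Given $U$, the $t_v$ are independent, lie in $[0,1]$, and have means at most $2\eta$. By Hoeffding's inequality, their average exceeds $3\eta$ with probability at most $e^{-4\eta^2M}$. This gives the gap and error.

Finally, put $\rho=\ell_{\mathcal H}(p)$. The two observation laws of one copy can be written as $(1-\rho)P+\rho P_0$ and $(1-\rho)P+\rho P_1$. The entire observation can therefore be simulated from $(S_\rho,U\cap S_\rho)$. This proves (1). ∎

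**Proposition 3.** *For $\gamma,\eta\in(0,1/2)$ there is $C=C(\gamma,\eta)\ge2$ with the following property. Suppose a gadget has size $M$, density in $[1/8,1/2]$, order $k$, gap at least $\gamma$, and error $\xi$. Then there is a gadget of size between $M$ and $M^C$, density in $[1/8,1/2]$, and order $k/C$, which separates $\eta$ from $1-\eta$ with error $\xi$.*

*Proof.* Suppose the gadget separates $a$ from $a+\gamma$. Choose $r$ with $2e^{-\gamma^2r/8}\le\eta$.

*Restoring the gap.* Use the sides $L^r$ and $R^r$. Join two tuples if at least $(a+\gamma/2)r$ of their coordinate pairs are edges. A tuple is present if all its coordinates are present.

If $f(U)\ge a+\gamma$, extend a maximum matching to a bijection from $U\cap L$ to $U\cap R$, and apply it coordinatewise. By Hoeffding's inequality, a fraction at least $1-e^{-\gamma^2r/2}\ge1-\eta$ of the resulting pairs are edges.

If $f(U)\le a$, take a vertex cover containing fractions $\alpha$ and $\beta$ of the two present sides, with $\alpha+\beta\le a$. For every present edge of the product, either the left tuple has at least $(\alpha+\gamma/4)r$ coordinates in the cover, or the right tuple has at least $(\beta+\gamma/4)r$. These tuples form a vertex cover, so the new value of $f$ is at most $2e^{-\gamma^2r/8}\le\eta$.

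*Restoring the density.* Denote the product gadget by $(G',L',R',U')$. Its density $\delta'$ lies in $[8^{-r},1/2]$. Put $s=\lceil1/\delta'\rceil$, and let both new sides be copies of $(L'\cup R')^s$.

Join a left tuple $x$ to a right tuple $y$ if they differ in exactly one coordinate $i$, with $x_i\in L'$, $y_i\in R'$, and $x_iy_i$ an edge of $G'$. A left tuple is present if exactly one of its coordinates lies in $U'$ and that coordinate is in $L'$. Present right tuples are defined in the same way with $R'$.

Two adjacent present tuples must both have their present coordinate at the position where they differ. Hence the present subgraph is a disjoint union of copies of $G'[U']$, and $f$ is unchanged. The new density is
$$\tfrac12\,s\delta'(1-\delta')^{s-1}\in[1/8,1/2].$$

The presence of each new vertex depends on at most $rs$ original vertices. The size is $(2M^r)^s\le M^{2rs}$. So $C=2r8^r$ suffices. ∎

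**Theorem 2.** *For every $\eta\in(0,1/200]$ there is $c>0$ such that, for all large $X$, some $\eta$-standard gadget has size at most $X$ and order $\exp((\log X)^c)$.*

*Proof.* Let $C=C(1/300,\eta)$. Propositions 1 and 3 give an $\eta$-standard gadget $\mathcal G_0$ with order $k_0\ge eC$ and error at most $\eta/2$. Its size $M_0$ can be taken so large that $\sum_{i\ge0}\exp(-4\eta^22^iM_0)\le\eta/2$.

If $\mathcal G_i$ is $\eta$-standard, then $\mathcal G_i\circ\mathcal G_i$ has gap at least $(1-2\eta)/16-6\eta>1/300$. Apply Proposition 3 to it, and call the result $\mathcal G_{i+1}$. Then
$$k_{i+1}=k_i^2/C,\qquad 2M_i\le M_{i+1}\le M_i^{3C}.$$
The error increases by at most $e^{-4\eta^2M_i}$ in this step. It therefore stays at most $\eta$, and every $\mathcal G_i$ is $\eta$-standard.

It follows that $\log k_i\ge2^i$ and $\log M_i\le(3C)^i\log M_0$. Take the largest $i$ with $(3C)^i\log M_0\le\log X$. For large $X$, this proves the claim with $c=1/(2\log_2(3C))$. ∎

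### C. Stacking the Gadgets

Give the vertex set of a graph the metric in which adjacent vertices have distance $1/2$ and all other distinct vertices have distance $1$.

**Theorem 3.** *Fix $h\ge1$ and let $N\to\infty$. There is a metric space of this kind with at most $16N$ points, and there are two distributions of datasets with $N$ rows, with the following properties. Row $i$ is a pair of points $(x_i,y_i)$, and $c_{ij}$ is the distance from $x_i$ to $y_j$.*

1. *For some $\theta$, with probability $1-o(1)$, we have $OT(\mathbf C)\le\theta$ under one distribution and $OT(\mathbf C)\ge\theta+16^{-h}/3$ under the other.*
2. *For $n\le N/\log^{(h)}N$, the two laws of a sample of $n$ rows have total variation distance $o(1)$.*

*In particular, $n_\star(N,16^{-h}/8)>N/\log^{(h)}N$ for all large $N$.*

*Proof.* Put $\eta=16^{-h}/200$. Take $c$ from Theorem 2, and let $\beta=2/c$. Define
$$F_0=N,\qquad F_{j+1}=\exp\bigl((\log\log F_j)^\beta\bigr)\quad(0\le j\le h).$$
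All these numbers tend to infinity. Induction gives $\log F_j\le(2\beta\log^{(j+1)}N)^\beta$ for $1\le j\le h+1$ and large $N$. Consequently,
$$F_1\cdots F_{h+1}=N^{o(1)},\qquad F_{h+1}\le\tfrac12\log^{(h)}N.\tag{2}$$

*The layers.* For $0\le j\le h$, Theorem 2 gives an $\eta$-standard gadget $\mathcal H_j$ with size $M_j\le\sqrt{F_{j+1}}/2$ and order
$$k_j\ge\exp\bigl((\log F_{j+1})^{c/2}\bigr)=\log F_j.$$
A sample containing fewer than $k_j$ vertices carries no information about the bit. Hence
$$\ell_{\mathcal H_j}(1/F_{j+1})\le(2M_j/F_{j+1})^{k_j}\le e^{-k_j}\le1/F_j.$$

Let
$$\mathcal G=(\cdots(\mathcal H_0\circ\mathcal H_1)\circ\cdots)\circ\mathcal H_h,\qquad p=1/F_{h+1}.$$
By (1), $\ell_{\mathcal G}(p)\le1/N$. By (2), $\mathcal G$ has size $N^{o(1)}$.

Each composition turns a gap $\Delta\ge0$ into a gap of at least $\Delta/16-6\eta$. So the gap of $\mathcal G$ is at least
$$16^{-h}(1-2\eta)-6.4\eta\ge0.95\cdot16^{-h}.$$
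The two distributions of $\mathcal H_0$ differ, so $2M_0\ge k_0\to\infty$. The error of $\mathcal G$ is therefore at most $\eta+o(1)\le2\eta$. It follows that the two means of $f$ differ by at least $0.93\cdot16^{-h}$.

*The datasets.* Let $u$ be the number of present vertices on one side of $\mathcal G$. Then $u\to\infty$ and $u=N^{o(1)}$. Take $\lfloor N/u\rfloor$ disjoint copies of $\mathcal G$, filled independently from the same $\mu_b$. Add isolated vertices that are always present, until each side has $N$ present vertices. The density is at least $1/8$, so there are at most $16N$ vertices in all.

List the present vertices of the two sides in independent uniform orders, as $x_1,\dots,x_N$ and $y_1,\dots,y_N$. Then
$$OT(\mathbf C)=1-\frac{\operatorname{mat}(\text{present subgraph})}{2N}.$$
Hoeffding's inequality over the copies proves the first assertion.

*The samples.* Observing the presence of every vertex of $S_p$ gives two laws at distance at most $(N/u)\ell_{\mathcal G}(p)\le1/u$. By (2), $pN\ge2N/\log^{(h)}N$. So, with probability $1-o(1)$, this observation contains at least $n$ present vertices on each side. Choosing $n$ from each side in uniform random order simulates the sampled rows. This proves the second assertion.

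Finally, clip any estimator to $[\theta,\theta+16^{-h}/3]$. Its means under the two distributions differ by $o(1)$. By the first assertion, the two expected errors of the original estimator sum to at least $16^{-h}/3-o(1)$. One of them exceeds $16^{-h}/8$. ∎

## V. Loss Estimation from a Sublinear Sample

In this section $V=L\cup R$ consists of two copies of the rows, and $w_{ij}=1-c_{ij}$. Let $W(H)$ be the maximum weight of a matching in an edge set $H$. We must estimate
$$W=W(L\times R)=N(1-OT(\mathbf C)).$$
Assume that $1/\varepsilon\ge20$ is an integer, and put $\zeta=\varepsilon^3$ and $\gamma=\varepsilon^{28}$.

The estimator makes a fixed number of independent *draws*. Each reveals every vertex independently with probability at most $q\le1/2$. For the analysis, all objects are defined on the whole of $V$, as functions of the draws made so far and of auxiliary random bits. An object is *visible* if its restriction to the vertices revealed by all the draws can be computed from the weights among those vertices and the random bits.

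### A. Extrapolating Local Computations

**Proposition 4.** *For $s\ge1$, put $m=\lceil(4/q)\log((4/q)^{s+1}/\zeta)\rceil$. There are explicit rates $t_0,\dots,t_m\in[0,q]$ and coefficients $a_l$, with $\sum_l|a_l|\le(44/q)^m$, such that*
$$\Bigl|\sum_la_l\,\mathbb EF(S_{t_l})-F(V)\Bigr|\le\zeta$$
*whenever $F:2^V\to[-1,1]$ is computed by a membership-query decision tree with at most $s$ positive answers on every path.*

*Proof.* We may assume that no query is repeated. A leaf with $i$ positive and $j$ negative answers is reached with probability $t^i(1-t)^j$. Thus $g(t)=\mathbb EF(S_t)$ is a polynomial.

Put $\rho=1-q/2$. For complex $t$ with $|1-t|\le\rho$,
$$|t|^i|1-t|^j\le(4/q)^s(q/2)^i\rho^j.$$
Summing over leaves gives $|g(t)|\le(4/q)^s$.

Let $b=(1-q)/\rho\le1-q/2$, and define $t(z)=1-\rho(z+b)/(1+bz)$. This maps the closed unit disk onto $\{|1-t|\le\rho\}$. It sends $-b$ to $1$ and $[0,1]$ onto $[q/2,q]$.

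Interpolate $g(t(z))$ at the nodes $z_l=ql/(8m)$. Let $t_l=t(z_l)$, and let $a_l$ be the Lagrange weights for evaluation at $-b$. Hermite's remainder formula on the unit circle bounds the error by
$$\frac{(4/q)^s}{1-b}\left(\frac{b+q/8}{1-q/8}\right)^{m+1}\le(4/q)^{s+1}e^{-qm/4}\le\zeta.$$
Also $|a_l|\le(8m/q)^m/(l!\,(m-l)!)$. These bounds sum to at most $(16e/q)^m$. ∎

Call $y\in[0,1]^V$ *feasible for $H$* if $y_i+y_j\ge w_{ij}$ on every edge of $H$. Let $\Phi(y)=\sum_v(y_v+\varepsilon y_v^2)$. Write $\Phi^*(H)$ for its minimum over feasible vectors, and $y^*(H)$ for the minimizer. Linear programming duality and strong convexity give, for every feasible $y$,
$$W(H)\le\sum_vy_v,\qquad \Phi^*(H)\le W(H)+\varepsilon|V|,\qquad \varepsilon\|y-y^*(H)\|_2^2\le\Phi(y)-\Phi^*(H).\tag{3}$$
A random graph is *$D$-sparse* if $\mathbb E\deg(v)^k\le(kD)^k$ for all $v$ and all integers $k\ge1$.

**Proposition 5.** *Let $H$ be visible and $D$-sparse, with $D\ge1/(q\varepsilon)$. There is a feasible vector $y=y(H)$ with*
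$$\mathbb E[\Phi(y)-\Phi^*(H)]\le3\gamma|V|,$$
*and a number $\sigma$ with $1/q\le\sigma\le\exp\exp(D^{O(1)})$, such that the following holds. For any fixed functions $\chi_v:[0,1]\to[-1,1]$, one fresh draw gives visible variables $Z_v$, vanishing outside that draw, with*
$$\bigl|\mathbb E[Z_v\mid H]-\chi_v(y_v)\bigr|\le\zeta,\qquad \operatorname{Var}\Bigl(\sum_{v\in Q}Z_v\Bigm|H\Bigr)\le\sum_{v\in Q}\sigma_v\quad(Q\subseteq V).$$
*Here the $\sigma_v$ depend only on $H$, and $\mathbb E\sum_v\sigma_v\le\sigma|V|$.*

*Proof.* Put $K=\lceil D/\gamma\rceil$ and $r=\lceil(2K/\gamma)^2\rceil$. Obtain $H^\circ$ by removing all edges at vertices of degree greater than $K$. Run $r$ projected subgradient steps on $[0,1]^V$ for
$$\Phi(y)+2\sum_{ij\in H^\circ}(w_{ij}-y_i-y_j)_+,$$
starting from $0$ with step size $1/(2K\sqrt r)$. The subgradients have coordinates bounded by $2K$. So the average iterate has objective at most $\Phi^*(H)+\gamma|V|$.

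Raise each left coordinate by the largest violation among its edges in $H^\circ$. The vector stays in $[0,1]^V$, and $\Phi$ increases by at most the penalty term. Then set $y_v=1$ at each vertex of degree greater than $K$. There are at most $\gamma|V|$ such vertices in expectation, and each adds at most $2$ to $\Phi$. This defines $y(H)$ and proves the first claim.

Apply the same procedure to $H[S\cup\{v\}]$, with $K$ and $r$ unchanged. Its output at $v$ can be found by exploring to depth $r$. At each explored vertex, query its neighbors until $K+1$ are found in $S\cup\{v\}$ or the list ends. Continue from that vertex only if at most $K$ were found. This is a decision tree with at most $s=(K+1)^{r+1}$ positive answers.

With the coefficients of Proposition 4, define
$$Z_v=\frac{\mathbf 1[v\in S_q]}q\sum_la_l\,\chi_v\bigl(y_v(H[S_{t_l}\cup\{v\}])\bigr).$$
Here the nested sets $S_t$ come from independent uniform labels on the vertices. The sum does not depend on the label of $v$, so the bias is at most $\zeta$.

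We have $|Z_v|\le B:=q^{-1}(44/q)^m$. Given $H$, the variable $Z_v$ depends only on labels within distance $r+1$ of $v$. Put $d=2r+2$. The variance bound then holds with $\sigma_v=B^2|\mathrm{Ball}_H(v,d)|$.

A graph has at most $\sum_v\deg(v)^k$ walks of length $k$, by Hölder's inequality for the stationary random walk. Hence we may take $\sigma=B^2(d+1)(dD)^d$. Since $K,r\le D^{O(1)}$, this has the stated size. ∎

### B. Sparsifying an Unknown Induced Subgraph

Keep $H$, $y$ and $\sigma$ as above. Let $U=\{v:y_v\le\alpha_v\}$ for fixed thresholds $\alpha_v$. The estimator cannot tell which sampled vertices belong to $U$.

**Proposition 6.** *For every fixed visible graph $G\subseteq L\times R$, a total of $2/\zeta$ fresh draws gives a visible, $(2\sigma/\zeta^5)$-sparse graph $E\subseteq G$ with*
$$\mathbb E\operatorname{mat}(G[U])\le6\zeta|V|+\frac9\zeta\sqrt{|V|\,\mathbb E\operatorname{mat}(E[U])}.$$

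*Proof.* Put $\tau=\zeta^4/\sigma\le q$. Start with the active set $A=V$, and perform $1/\zeta$ rounds of the following steps.

1. Every vertex rings at the times of an independent rate-one Poisson process on $[0,\tau]$. Initially the vertices of $A$ are alive. When a living vertex rings, it kills all its living $G$-neighbors, which form a *cluster*. Let $\theta_v$ be the death time of $v$, or $\tau$ if it survives.
2. Select each edge $ij$ of $G[A]$ independently with probability $\min(\theta_i,\theta_j)/\tau$, and add it to $E$.
3. Use Proposition 5 to obtain fresh estimates $Z_v$ of $\mathbf 1_U(v)-2\zeta$. Delete from $A$ each cluster $Q$ with $\sum_{v\in Q}Z_v\le0$.

The vertices that ring form one draw. They determine the death time and the cluster of every revealed vertex. Since $Z_v$ vanishes outside its draw, all three steps are visible.

*Degrees.* Condition on the history before a round. While adjacent vertices $i,j$ are both alive, each kills the other at rate one. Hence
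$$\mathbb P(i\text{ kills }j)=\mathbb P(j\text{ kills }i)=\mathbb E\min(\theta_i,\theta_j).\tag{4}$$
The sum $\Lambda_v=\sum_{u:\,uv\in G[A]}\min(\theta_u,\theta_v)$ is the integrated death rate of $v$. Since $v$ dies at most once,
$$\mathbb E\Lambda_v^k=k\,\mathbb E[\Lambda_v^{k-1};\,v\text{ dies}]\le k\,\mathbb E\Lambda_v^{k-1}.$$
Thus $\mathbb E\Lambda_v^k\le k!$.

A sum of independent Bernoulli variables with mean $\mu$ has $L^k$ norm at most $\mu+k$. So the number of edges selected at $v$ in one round has $L^k$ norm at most $2k/\tau$. Minkowski's inequality over the rounds proves the sparsity claim.

*Noise.* Let $e(Q)$ be the absolute deviation of $\sum_{v\in Q}Z_v$ from its conditional mean. A round has at most $\tau|V|$ clusters in expectation, and they are disjoint. By Cauchy–Schwarz,
$$\mathbb E\sum_Qe(Q)\le\sqrt{\tau\sigma}\,|V|=\zeta^2|V|$$
in each round. The bias bound gives
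$$|U\cap Q|\le3\zeta|Q|+e(Q)\ \text{ if $Q$ is deleted},\qquad \zeta|Q|\le|U\cap Q|+e(Q)\ \text{ if $Q$ is kept}.\tag{5}$$
Over all rounds, at most $4\zeta|V|$ vertices of $U$ are therefore deleted in expectation.

*A good round.* Some fixed round deletes at most $\zeta|V|$ vertices in expectation. In that round, let $E'$ be the set of selected edges. Let $X$ count the killed vertices of $U$, and let $Y$ count those killed by a vertex of $U$.

By the symmetry in (4), $\mathbb EX$ equals the expected total size of the clusters whose killer lies in $U$. Split these clusters into deleted and kept ones. Then (5) gives
$$\mathbb EX\le2\zeta|V|+\mathbb EY/\zeta.$$

Equation (4) also gives $\mathbb EY=2\tau\,\mathbb E|E'[U]|$, where $|E'[U]|$ counts edges. Summing degrees over a minimum vertex cover shows that
$$|E'[U]|^2\le\operatorname{mat}(E'[U])\sum_v\deg_{E'}(v)^2.$$
Consequently, $\mathbb EY\le8\sqrt{|V|\,\mathbb E\operatorname{mat}(E[U])}$.

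Every edge of $G$ between two surviving vertices is selected. So, with $A$ the active set at the start of this round,
$$\operatorname{mat}(G[U])\le|U\setminus A|+X+\operatorname{mat}(E[U]).$$
Take expectations and use $\operatorname{mat}(E[U])\le|V|$. ∎

### C. The Estimator

For $\alpha,\beta\in\{0,\varepsilon,\dots,1-\varepsilon\}$, let $G_{\alpha\beta}=\{ij:w_{ij}\ge\alpha+\beta+\varepsilon\}$.

> **Algorithm 1: Estimating the full-data loss**
>
> 1. Set $H_0=\varnothing$ and $T=1/\gamma$.
> 2. For $t=0,\dots,T-1$, let $y^t=y(H_t)$, accessed only through Proposition 5. For each pair $(\alpha,\beta)$, apply Proposition 6 to $G_{\alpha\beta}$ and
> $$U_{\alpha\beta}=\{i\in L:y^t_i\le\alpha\}\cup\{j\in R:y^t_j\le\beta\}.$$
> Add all the resulting graphs $E_{\alpha\beta}$ to $H_t$ to obtain $H_{t+1}$.
> 3. Apply Proposition 5 to $H_T$ with $\chi_v(y)=y$. Return $1-N^{-1}\sum_vZ_v$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $h=O(\varepsilon^{-28})$ such that, for all $N\ge N_0(\varepsilon)$, a sample of $n=\lfloor N/\log^{(h)}N\rfloor$ rows suffices to estimate $OT(\mathbf C)$ with expected error at most $\varepsilon$, for every $\mathbf C\in[0,1]^{N\times N}$. The estimator uses $n^2\operatorname{polylog}N$ arithmetic operations.*

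*Proof.* We show that Algorithm 1 has expected error at most $45\varepsilon$. Rescaling $\varepsilon$ then proves the theorem.

*Sample size.* The algorithm makes $J=O(\varepsilon^{-33})$ draws. Put $q=n/(4JN)$. Each row is needed independently with probability at most $n/(2N)$. Thus the draws can be simulated from $n$ uniform rows, except on an event of probability $o(1)$. On that event, return $0$.

Let $D_0=1/(q\varepsilon)$. Propositions 5 and 6 show that, for large $N$, the graph $H_t$ is $D_t$-sparse with $D_{t+1}=\exp^{(3)}(D_t)$. Take $h=3T+5$. Then $D_0\le\log^{(h-1)}N$, and every value of $\sigma$ that occurs is at most $\log N$. The parameters $r,s,m$ are at most $\sigma$, which also gives the running time.

*A stable stage.* The vector $y^*(H_{t+1})$ is feasible for $H_t$, and $0\le\Phi^*\le2|V|$. Summing the last inequality of (3) over $t$ gives a fixed $t<T$ with
$$\mathbb E\|y^*(H_{t+1})-y^*(H_t)\|_2^2\le2\gamma|V|/\varepsilon.$$
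Together with Proposition 5 and (3), this yields
$$\mathbb E\|y^*(H_{t+1})-y^t\|_1\le(\sqrt2+\sqrt3)\sqrt{\gamma/\varepsilon}\,|V|\le\varepsilon^{13}|V|.$$

On each edge of $E_{\alpha\beta}[U_{\alpha\beta}]$, the vector $y^t$ violates feasibility by at least $\varepsilon$, whereas $y^*(H_{t+1})$ is feasible. Hence
$$\mathbb E\operatorname{mat}(E_{\alpha\beta}[U_{\alpha\beta}])\le\varepsilon^{12}|V|=\zeta^4|V|.$$
Proposition 6 now gives $\mathbb E\operatorname{mat}(G_{\alpha\beta}[U_{\alpha\beta}])\le15\zeta|V|$.

*Accuracy.* Every pair with $w_{ij}\ge y^t_i+y^t_j+3\varepsilon$ lies in one of the $\varepsilon^{-2}$ graphs $G_{\alpha\beta}[U_{\alpha\beta}]$. To see this, round $y_i^t$ and $y_j^t$ up to multiples of $\varepsilon$. Applying this to a maximum-weight matching gives
$$W\le\mathbb E\sum_vy^t_v+3\varepsilon N+15\varepsilon|V|\le\mathbb EW(H_T)+19\varepsilon|V|.$$

By (3) and Proposition 5, $\sum_vy_v(H_T)-W(H_T)$ is nonnegative and has mean at most $2\varepsilon|V|$. The last draw estimates $\sum_vy_v(H_T)$ with expected error at most $\zeta|V|+\sqrt{\sigma|V|}\le\varepsilon|V|$. Since $W(H_T)\le W$, the total expected error is at most $22\varepsilon|V|=44\varepsilon N$. Divide by $N$ and add the $o(1)$ contribution of the exceptional event. ∎

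## VI. Consequences

### A. Earth Mover's Distance Between Distributions

**Corollary 1.** *Fix a sufficiently small $\varepsilon>0$. Consider estimating, with expected error $\varepsilon$, the earth mover's distance between two unknown distributions on a known $N$-point metric space of diameter at most one. For large $N$, the number of independent samples needed for the worst such space lies between $N/\log^{(h)}N$ and $N/\log^{(h')}N$, where $h=\Omega(\log(1/\varepsilon))$ and $h'=O(\varepsilon^{-28})$.*

*Proof.* For the lower bound, apply Theorem 3 with $\lfloor N/16\rfloor$ rows. Use the uniform distributions on the two present sides, and pad the space to $N$ points. Samples with replacement can be simulated from samples without replacement.

For the upper bound, imagine a dataset of $\lceil4N/\varepsilon^2\rceil$ independent pairs. Each empirical marginal is within $\varepsilon/4$ of its distribution in expected total variation. Apply Theorem 4 to this dataset with accuracy $\varepsilon/2$.

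In both cases, changing the number of logarithms by one absorbs the constant factors. ∎

### B. Masking Losses

Theorem 4 applies to the masking optimal transport loss for every cost $f_c$ with values in $[0,1]$, in every dimension and for every pattern of missing entries.

Theorem 3 is realized by the maximum-norm cost in dimension $O(N)$, with no entries missing. Represent each point $z$ by the vector $\iota(z)$ of its distances to all points. Let row $i$ be $(\iota(y_i),\iota(x_i))$, and let the generator send $(\mathbf s,\mathbf t)$ to $(\mathbf t,\frac12\mathbf 1)$. The resulting cost matrix is exactly $\mathbf C$.

Now suppose that $f_c(\mathbf x,\mathbf x)=0$. Up to a constant that cancels in the masking Sinkhorn divergence $\mathcal S_{\mathbf m}$, entropic regularization adds between $0$ and $\lambda\log N$ to each transport term. Hence
$$|\mathcal S_{\mathbf m}-2\,OT(\mathbf C)|\le2\lambda\log N.$$
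Both bounds therefore extend to this divergence when $\lambda=o(1/\log N)$, with $\varepsilon$ changed by a constant factor.

## VII. Conclusion

For arbitrary bounded costs and a small fixed accuracy, the minimum sample size for an unregularized transport loss is $N$ divided by a quantity between two iterated logarithms. The number of iterations must tend to infinity as the accuracy improves. In the worst case, then, subsampling gives a saving that is unbounded but far too slow to use. A practical guarantee has to rely on structure in the cost or the data, or on substantial regularization.

These results concern the value of the loss, and they do not bound the error of individual imputed entries. Two questions remain open. The first is the exact number of logarithms, which we have placed between $\Omega(\log(1/\varepsilon))$ and $O(\varepsilon^{-28})$. The second is whether iterated logarithms are also necessary for the normalized squared Euclidean cost in high dimension.

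## References

[1] Y. Wu, J. Wang, X. Miao, W. Wang, and J. Yin, "Differentiable and scalable generative adversarial models for data imputation," arXiv:2201.03202, 2022.

[2] Y. Park, J. Qing, X. Shen, and B. Mozafari, "BlinkML: Efficient maximum likelihood estimation with probabilistic guarantees," in *SIGMOD*, 2019.

[3] A. Genevay, L. Chizat, F. Bach, M. Cuturi, and G. Peyré, "Sample complexity of Sinkhorn divergences," in *AISTATS*, 2019.

[4] G. Valiant and P. Valiant, "The power of linear estimators," in *FOCS*, 2011.

[5] Y. Wu and P. Yang, "Sample complexity of the distinct elements problem," arXiv:1612.03375.

[6] L. Beretta and A. Rubinstein, "Approximate earth mover's distance in truly-subquadratic time," arXiv:2310.19514.

[7] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos, "Space efficient approximation to maximum matching size from uniform edge samples," arXiv:1907.05725.

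[8] V. Shah, "Sublinear-time lower bounds for approximating matching size using non-adaptive queries," arXiv:2602.14326.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *STOC*, 2002.

[10] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *CRYPTO*, 2016.

[11] M. Bun and J. Thaler, "A nearly optimal lower bound on the approximate degree of AC⁰," in *FOCS*, 2017.

[12] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM*, 2007.

[13] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in *FOCS*, 1985.

[14] W. T. Gowers, "Lower bounds of tower type for Szemerédi's uniformity lemma," *Geometric and Functional Analysis*, 1997.

[15] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *FOCS*, 2013.

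[16] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *PNAS*, 2016.

[17] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *SODA*, 2006.

[18] N. Veldt, "Growing a random maximal independent set produces a 2-approximate vertex cover," arXiv:2209.04673.

[19] N. Ailon, M. Charikar, and A. Newman, "Aggregating inconsistent information: Ranking and clustering," *Journal of the ACM*, 2008.

[20] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, 1982.

[21] S. Bhattacharya, P. Kiss, and T. Saranurak, "Dynamic (1+ε)-approximate matching size in truly sublinear update time," in *FOCS*, 2023.
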